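\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\gauss}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\su}{\mathsf{u}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\alg}{\textsc{CoReL-G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ham}{Ham}

\title{Cost-Driven Representation Learning for Infinite-Horizon\\ Linear Quadratic Gaussian Control:\\ Minimax Rates without Controllability or Observability}
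\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider learning a state representation and a controller for an unknown time-invariant linear quadratic Gaussian (LQG) problem from one trajectory of observations, actions and scalar costs. For stable systems satisfying four controllability and observability conditions, Tian, Zhang, Tedrake and Sra showed that cost-driven learning attains excess cost $\widetilde{\bigo}(d_x^{23}(d_y+d_u)^{21}d_u/T)$, where $d_x,d_y,d_u$ are the state, observation and action dimensions. We give a cost-driven method with excess cost $\bigo(d_c\min\{d_x,d_y,d_u\}(d_y+d_u)\log^2(T)/T)$, where $d_c$ is an effective dimension of the cost and is $\bigo(d_x)$ in their setting. The method needs none of the four conditions, and it handles unstable systems given a stabilizing controller. Its latent state is the \emph{gradient} of the predicted cumulative cost with respect to future actions. A lower bound against all algorithms shows that the rate is minimax optimal up to $\log^2T$. When $d_x\ge\min\{d_y,d_u\}\log T$, it is optimal up to a \emph{constant}, so both logarithms are necessary.
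\end{abstract}

\section{Introduction}

Reinforcement learning methods such as MuZero~\citep{muzero} plan in a latent model that is trained to predict costs and values, and never to reconstruct observations. LQG control is a natural place to ask how much data this takes: the state is hidden, the optimal policy needs memory, and each cost is a single noisy number.

\citet{part1} gave finite-sample guarantees for cost-driven representation learning in finite-horizon LQG control. The work closest to ours is its sequel~\citep{part2}, which we call Part~II. It treats the infinite-horizon time-invariant problem using a single trajectory. Its two methods regress cumulative costs on quadratic features of an $H$-step history and then factorize the fitted matrix. The proof of its Theorem~1 gives, with probability $1-p$, the excess cost
\begin{equation}\label{eq:old}
\bigo\big(H^{22}d_x^{23}(d_y+d_u)^{21}d_u\,T^{-1}\log^5(T/p)\big),
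\end{equation}
after a burn-in of order at least $H^9(d_y+d_u)^8$. The system must be stable, controllable from both the input and the noise, and observable from both the output and the cost. We know of no better bound for cost-driven learning in this setting.

Other work on learning LQG controllers makes different assumptions on the cost. The perturbation bounds of \citet{mania} and the end-to-end bound of \citet{zheng} take it as known. So do the instance-specific lower bounds of \citet{fragility}, which certainty equivalence attains asymptotically. Improper learning methods avoid controllability and observability conditions~\citep{improper}, even under bandit feedback~\citep{sun}, but their costs are functions of the observation and the action. Here the cost is an unknown function of the hidden state, and the observations alone may say nothing about the optimal policy.

This paper makes three contributions.
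\begin{itemize}
\item We give a cost-driven method that improves~\eqref{eq:old} to
\[
\bigo\big(H^2d_c\min\{d_x,d_y,d_u\}(d_y+d_u+\log(1/p))\,T^{-1}\big),
\]
with burn-in $\widetilde{\bigo}(d_c(d_y+d_u))$. In the setting of Part~II, $d_c=\max\{1,\tr Q\}=\bigo(d_x)$, where $Q$ is the state cost matrix. All four rank conditions are removed, and stability is relaxed to the availability of a stabilizing controller (Theorem~\ref{thm:upper}).
\item We prove a lower bound against all algorithms, including those that reconstruct observations (Theorem~\ref{thm:lower}). Over stable systems with $d_x\ge\min\{d_y,d_u\}\log T$, the minimax excess cost is of exact order $d_cd_yd_u\log^2(T)/T$. In the remaining regimes the bounds agree up to $\log^2T$.
\item Technically, we use a representation that is \emph{linear} in the moments of the data, which removes the need for a spectral gap. We then bound the error of the induced policy one lag at a time. This gives the sharp power of $H$ despite the dependence along the trajectory.
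\end{itemize}

\noindent\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_Q^2=x^\top Qx$, and $[\,\cdot\,;\cdot\,]$ for vertical concatenation. For a random vector or matrix $Z$, let $\|Z\|_{L^k}=(\E\|Z\|^k)^{1/k}$. Matrix-valued $\bigo(\cdot)$ terms are bounded in operator norm. Hidden constants, and constants called \emph{dimension-free}, depend only on $(\alpha,\rho)$ in Assumption~\ref{asp}. A matrix $A$ is \emph{$(\alpha,\rho)$-stable} if $\|A^k\|\le\alpha\rho^k$ for all $k\ge0$. We set $d:=d_y+d_u$ and $d_{\min}:=\min\{d_x,d_y,d_u\}$.

\section{Problem setup}\label{sec:setup}

The state $x_t\in\R^{d_x}$, observation $y_t\in\R^{d_y}$, action $u_t\in\R^{d_u}$ and cost $c_t$ obey
\begin{equation}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,\qquad c_t=\|x_t\|_Q^2+\|u_t\|_R^2 .
\end{equation}
Here $Q\succeq0$ and $R\succ0$, and $x_0\sim\gauss(0,\Sigma_0)$, $w_t\sim\gauss(0,\Sigma_w)$, $v_t\sim\gauss(0,\Sigma_v)$ are all independent. A policy $\pi$ chooses $u_t$ from $(y_0,u_0,\dots,u_{t-1},y_t)$ and has average cost $J(\pi):=\limsup_{N}N^{-1}\sum_{t<N}\E[c_t]$. As in Part~II, $R$ is known and the other matrices are unknown.

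Let $P,S\succeq0$ be the stabilizing solutions of the Riccati equations
\begin{align*}
P&=A^\top(P-PB\Psi^{-1}B^\top P)A+Q,&\Psi&:=R+B^\top PB,&K&:=-\Psi^{-1}B^\top PA,\\
S&=A(S-SC^\top\Sigma_i^{-1}CS)A^\top+\Sigma_w,&\Sigma_i&:=\Sigma_v+CSC^\top,&L&:=SC^\top\Sigma_i^{-1}.
\end{align*}
Define $o_t:=[y_t;u_{t-1}]$, $\bar A:=(I-LC)A$ and $\bar B:=[L,(I-LC)B]$. The Kalman filter is
\begin{equation}\label{eq:kf}
z_{t+1}=Az_t+Bu_t+Li_{t+1}=\bar Az_t+\bar Bo_{t+1},\qquad i_{t+1}:=y_{t+1}-C(Az_t+Bu_t).
\end{equation}
The LQG controller $\pi^*$ is $u_t=Kz_t$. It is optimal among stabilizing policies, and among all policies if $A$ is stable.

We use two standard facts. First, completing the square gives
\begin{equation}\label{eq:square}
\|x\|_Q^2+\|u\|_R^2+\|Ax+Bu\|_P^2-\|x\|_P^2=\|u-Kx\|_\Psi^2 .
\end{equation}
Second, whatever the actions, the error $e_t:=x_t-z_t$ satisfies $e_{t+1}=\bar Ae_t+(I-LC)w_t-Lv_{t+1}$, and $i_{t+1}=CAe_t+Cw_t+v_{t+1}$. In steady state the innovations are i.i.d.\ $\gauss(0,\Sigma_i)$, and $e_t$ is independent of $(i_s)_{s\le t}$.

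The data are collected by a known controller with i.i.d.\ excitation $\eta_t\sim\gauss(0,\sigma_u^2I)$:
\begin{equation}\label{eq:explore}
u_t=K_0\xi_t+\eta_t,\qquad \xi_{t+1}=A_0\xi_t+B_0o_{t+1},\qquad \xi_0=0 .
\end{equation}
Part~II corresponds to the \emph{trivial controller}, for which $\xi_t$ is absent and $u_t=\eta_t$. Write $B_0=[B_y,B_u]$. The joint state $\chi_t:=[x_t;\xi_t]$ follows
\[
\chi_{t+1}=A_\chi\chi_t+B_\chi\eta_t+[w_t;B_y(Cw_t+v_{t+1})],
\]
where
\[
B_\chi:=\begin{bmatrix}B\\B_yCB+B_u\end{bmatrix},\qquad
A_\chi:=\begin{bmatrix}A&0\\B_yCA&A_0\end{bmatrix}+B_\chi[0,K_0].
\]

\begin{assumption}\label{asp}
For some $\alpha\ge1$ and $\rho\in(0,1)$, the norms of $A$, $B$, $C$, $Q$, $R^{\pm1}$, $\Sigma_w$, $\Sigma_v^{\pm1}$, $\Sigma_0$ and $\sigma_u^{\pm1}$ are at most $\alpha$, and one of the following holds.
\begin{enumerate}
\item[(a)] $A$ is $(\alpha,\rho)$-stable and the controller~\eqref{eq:explore} is trivial.
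\item[(b)] $P$ and $S$ exist, the norms of $P,S,B_0,K_0$ are at most $\alpha$, and $A_0$, $A_\chi$, $A+BK$, $\bar A$ are $(\alpha,\rho)$-stable.
\end{enumerate}
\end{assumption}

Case (a) contains the setting of Part~II, and case (b) allows $A$ to be unstable. Part~II also requires the controllability matrices of $(A,B)$ and $(A,\Sigma_w^{1/2})$, and the observability matrices of $(A,C)$ and $(A,Q^{1/2})$, to have $d_x$ singular values of order $\Omega(1)$. These conditions are restrictive. The first and third matrices have squared Frobenius norms $\bigo(d_u)$ and $\bigo(d_y)$, so the conditions force $d_x=\bigo(\min\{d_y,d_u\})$. Assumption~\ref{asp} leaves $d_x$ free.

Throughout, the \emph{effective cost dimension} $d_c$ is any number with
\[
d_c\ge\max\{1,\ \tr Q+\tr(K_0^\top RK_0)\}.
\]
The next lemma lets us work under (b) in all proofs of upper bounds.

\begin{lemma}\label{lem:ab}
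Case (a) implies case (b) with $(\alpha,\rho)$ replaced by other dimension-free constants.
\end{lemma}
\begin{proof}
As $A$ is stable, $P$ exists, and comparison with zero control gives $P\preceq\sum_k(A^k)^\top QA^k=\bigo(1)$. Let $A_K:=A+BK$. Then $\sum_k\|KA_K^kx\|_R^2\le\|x\|_P^2$ and
\[
A_K^kx=A^kx+\sum\nolimits_{j<k}A^{k-1-j}BKA_K^jx .
\]
By Young's convolution inequality, $X:=\sum_k(A_K^k)^\top A_K^k$ satisfies $I\preceq X\preceq aI$ for a dimension-free $a>1$. Hence $A_K^\top XA_K=X-I\preceq(1-1/a)X$, and so $\|A_K^k\|^2\le a(1-1/a)^k$. The dual argument bounds $S$ and the powers of $A-ALC$. Finally, $\bar A^k=(I-LC)(A-ALC)^{k-1}A$ for $k\ge1$.
\end{proof}

\subsection{Latent model based on cost gradients}

Fix a length $H$, and define the history and the future excitation
\[
h_t:=[o_t;o_{t-1};\dots;o_{t-H+1}],\qquad U_t:=[\eta_t;\dots;\eta_{t+H-1}].
\]
Consider the stationary version of the data-collecting loop, and let $\hat\chi_t:=[z_t;\xi_t]$. Unrolling~\eqref{eq:kf} and~\eqref{eq:explore} gives
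\begin{equation}\label{eq:F}
\hat\chi_t=Fh_t+\diag(\bar A^H,A_0^H)\hat\chi_{t-H},\qquad F:=[F_0,\dots,F_{H-1}],\quad F_j:=[\bar A^j\bar B;A_0^jB_0],
\end{equation}
with $\|F\|=\bigo(1)$. Moreover, $\hat\chi_{t+1}=A_\chi\hat\chi_t+B_\chi\eta_t+[L;B_y]i_{t+1}$. Thus $(o_s)_{s\le t}$ is a linear function of $(i_s,\eta_{s-1})_{s\le t}$, and it is independent of $\chi_t-\hat\chi_t=[e_t;0]$.

The \emph{rollout} from $(\chi,U)$ is the trajectory of this loop with initial state $\chi$, with no process or observation noise, and with excitation $U\in\R^{Hd_u}$ followed by zeros. Its total cost is a quadratic form,
\[
\cV(\chi,U)=\|\chi\|_{P_0}^2+2U^\top G\chi+\|U\|_W^2 .
\]
Our representation function is $M:=GF$. The latent state $Mh_t$ is half the gradient of $\cV(Fh_t,\cdot)$ at zero, and the latent model is the matrix $W$. Together they determine the cost of every plan $U$ up to a common constant. Minimizing over $U$ and keeping the first action gives the latent feedback gain
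\[
\Gamma=[\Gamma_0,\dots,\Gamma_{H-1}]:=-[I_{d_u},0,\dots,0]\,W^{-1}.
\]

\begin{proposition}\label{prp:latent}
Uniformly in $H$, the matrices $P_0,G,W,W^{-1}$ have norms $\bigo(1)$, and
\[
\sum\nolimits_j\|\Gamma_j\|=\bigo(1),\qquad \Gamma G=[K,-K_0]+\bigo(H\rho^H).
\]
\end{proposition}
\begin{proof}
In a rollout, the response of $(x_k,u_k)$ to $\chi$ is $\bigo(\rho^k)$. Its response to $\eta_j$ is zero for $k<j$ and $\bigo(\rho^{k-j})$ for $k\ge j$. This bounds $P_0,G,W$, and shows that the blocks of $W$ satisfy $\|W_{jk}\|=\bigo(\rho^{|j-k|})$.

Put $\delta_k:=u_k-Kx_k$. Summing~\eqref{eq:square} along the rollout from $\chi=[x;\xi]$ gives
\begin{equation}\label{eq:V}
\cV(\chi,U)=\|x\|_P^2+\sum\nolimits_{k\ge0}\|\delta_k\|_\Psi^2 .
\end{equation}
Take $\chi=0$. We have $x_{k+1}=(A+BK)x_k+B\delta_k$, and both $A+BK$ and $A_0$ are $(\alpha,\rho)$-stable. So the sequences $x$, $u$, $\xi$ and $\eta=u-K_0\xi$ all have $\ell_2$ norm $\bigo(\|\delta\|_{\ell_2})$. By~\eqref{eq:V}, $\|U\|^2=\bigo(\|U\|_W^2)$, which bounds $W^{-1}$.

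For the decay of $\Gamma_j$ we use the conjugation argument of \citet{ct}. Let $E:=\diag(e^{\gamma j}I)_{j<H}$. For a small dimension-free $\gamma>0$,
\[
\|E^{-1}WE-W\|\le\bigo(1)\sum\nolimits_{k\ge1}\rho^k(e^{\gamma k}-1)\le\lambda_{\min}(W)/2 .
\]
Hence $\|E^{-1}W^{-1}E\|=\bigo(1)$. Its first block row gives $\|\Gamma_j\|=\bigo(e^{-\gamma j})$.

Finally, fix $\chi$ and choose the plan that makes $\delta_k=0$ for all $k<H$. Under this plan $\|\chi_H\|=\bigo(H\rho^H)\|\chi\|$, after which the state evolves by $A_\chi$. So the sum in~\eqref{eq:V} is $\bigo(H^2\rho^{2H})\|\chi\|^2$. The same bound holds for the minimizing plan $-W^{-1}G\chi$, for which $\delta_0=K_0\xi+\Gamma G\chi-Kx$. This proves the last claim.
\end{proof}

\section{Method}

Algorithm~\ref{alg} keeps the pipeline of Part~II: learn a representation function, learn a latent model, and plan. We call it \alg{}, for cost-driven representation learning by gradients. Below, $\Eh$ denotes the average over $2H\le t<2H+T$.

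\begin{algorithm}[ht]
\caption{\alg{}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} lengths $T$ and $H$, noise level $\sigma_u$, controller $(A_0,B_0,K_0)$
\State Run~\eqref{eq:explore} for $T+4H$ steps; set $\bar c_t:=\sum_{s=t}^{t+2H-1}(c_s-\|\eta_s\|_R^2)$ and $\hat b:=\Eh[\bar c_t]$
\State Estimate the representation function:
\[
\hat\Sigma:=\Eh[h_th_t^\top],\qquad \hat M:=(2\sigma_u^2)^{-1}\,\Eh[(\bar c_t-\hat b)U_th_t^\top]\,\hat\Sigma^{-1}
\]
\State Estimate the latent model: $\hat W:=I_H\otimes R+(2\sigma_u^4)^{-1}\,\Eh[(\bar c_t-\hat b)U_tU_t^\top]$
\State Plan: $\hat\Gamma:=-[I_{d_u},0,\dots,0]\hat W^{-1}$ and $\tilde\Theta:=\hat\Gamma\hat M+K_0[B_0,A_0B_0,\dots,A_0^{H-1}B_0]$
\State If $d_x<\min\{d_y,d_u\}$, let $\hat\Theta$ be the rank-$d_x$ truncated SVD of $\tilde\Theta$; otherwise let $\hat\Theta:=\tilde\Theta$
\State \textbf{Return:} the policy $\hat\pi$ given by $u_t=\hat\Theta h_t$ for $t\ge H$ and $u_t=0$ before
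\end{algorithmic}
\end{algorithm}

\subsection{Cost-driven learning of the representation function}

Line~3 is the linear least-squares regression of $(\bar c_t-\hat b)U_t/(2\sigma_u^2)$ on $h_t$. Multiplying the cost by the learner's own excitation turns a scalar signal into a vector-valued target. No observation is ever predicted.

The ingredients have a long history. The target is the score-function gradient estimate of \citet{williams}. Reading a quadratic form from correlations with Gaussian inputs goes back to \citet{leeschetzen}, and underlies principal Hessian directions~\citep{li}. Describing a state through predictions is the idea of predictive state representations~\citep{psr}.

The algorithm does not need the Kalman state, but the same moments recover it under the conditions of Part~II. For this purpose, define
\[
\hat N:=\tfrac12\hat\Sigma^{-1}\,\Eh[(\bar c_t-\hat b)h_th_t^\top]\,\hat\Sigma^{-1}.
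\]
Following Part~II, keep the $d_x$ largest eigenvalues of $\hat N$, set any negative ones to zero, and factorize the result as $\hat F^\top\hat F$ with $\hat F\in\R^{d_x\times Hd}$.

\subsection{Implicit learning of the latent model}

Line~4 estimates how pairs of future actions interact in the cumulative cost. The dynamics enter only through these interactions, so they are learned implicitly. Line~5 is receding-horizon planning. It resembles subspace predictive control~\citep{spc}, with cost prediction in place of output prediction. Only Line~6 uses $d_x$. If it is skipped, the bound on the excess cost below holds with $\min\{d_y,d_u\}$ in place of $d_{\min}$.

\section{Theoretical guarantees and proofs}

Our main result is the following guarantee for \alg{}.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{asp}, there is a dimension-free constant $a\ge1$ with the following property. Let $p\in(0,1)$ and $q:=2+\log(1/p)$, and suppose that
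\begin{equation}\label{eq:cond}
H\ge a\log T,\qquad T\ge a\,d_c(d+q)(H+q)^5 .
\end{equation}
Set $\eps:=(d_cH(d+q)/T)^{1/2}$. Then the following hold with probability at least $1-p$.
\begin{enumerate}
\item[(i)] The policy $\hat\pi$ is stabilizing, and
\[
J(\hat\pi)-J(\pi^*)=\bigo\Big(\frac{H^2\,d_c\,d_{\min}\,(d_y+d_u+\log(1/p))}{T}\Big).
\]
\item[(ii)] $\|\hat M-M\|+\|\hat W-W\|=\bigo(H\eps)$.
\item[(iii)] Suppose also that case (a) holds, and that the $d_x$-step controllability Gramian of $(A,B)$ and observability Gramian of $(A,Q^{1/2})$ are at least $\alpha^{-1}I$. Then $\|\hat F-OP_0^{1/2}F\|_F=\bigo(d_x^{1/2}H\eps)$ for some orthogonal matrix $O$.
\end{enumerate}
\end{theorem}

The proof is in \S\ref{sec:upper}. Part (iii) recovers the Kalman representation of Part~II, up to a well-conditioned change of coordinates. Its error is $\widetilde\bigo(d_xd^{1/2}T^{-1/2})$, compared with $\widetilde\bigo(d_x^{3/2}d^{10}T^{-1/2})$ there. The next theorem, proved in \S\ref{sec:lower}, shows how tight part (i) is.

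\begin{theorem}\label{thm:lower}
Let $d_x\ge20$, $1\le d_c\le d_x$ and $T\ge d_c^2d^8$. Consider any algorithm that maps $(y_t,u_t,c_t)_{t<T}$, collected with i.i.d.\ $u_t\sim\gauss(0,I)$, to a policy $\hat\pi$. The policy may be nonlinear and time-varying.
\begin{enumerate}
\item[(i)] Let $\ell_*:=\min\{d_x,\log T\}$. There is an instance satisfying Assumption~\ref{asp}(a) with $(\alpha,\rho)=(3,1/2)$ and $\tr Q\le d_c$ on which, with probability at least $1/7$,
\[
J(\hat\pi)-J(\pi^*)=\Omega\Big(\frac{d_c\,(d_y+d_u)\,\ell_*\min\{d_x,\ell_*d_y,\ell_*d_u\}}{T}\Big).
\]
\item[(ii)] If $d_x\le\min\{d_y,d_u\}$, there is an instance satisfying Assumption~1 of Part~II, with absolute constants, on which $J(\hat\pi)-J(\pi^*)=\Omega(d_x^3/T)$ with probability at least $1/7$.
\end{enumerate}
\end{theorem}

Take $H=\lceil a\log T\rceil$ and a constant $p<1/7$. The first parts of the two theorems then differ by at most $\bigo(\log^2T)$. If $d_x\ge\min\{d_y,d_u\}\log T$, and in particular if the state dimension is unrestricted, both are
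\[
\Theta\big(d_c\,d_y\,d_u\log^2(T)/T\big).
\]
Over stable systems, therefore, predicting observations cannot improve the worst-case rate in this regime. Part (ii) shows that Theorem~\ref{thm:upper} is also tight up to logarithms on the smaller class of Part~II when the three dimensions are comparable.

\subsection{Persistency of excitation}

Part~II needs the quadratic features of the history to be persistently exciting. We need this only for the history itself. Let $\zeta_t:=[h_t;U_t]$. In the stationary loop, define
\[
\Sigma:=\E[h_th_t^\top],\qquad \Xi:=\E[\zeta_t\zeta_t^\top]=\diag(\Sigma,\sigma_u^2I),\qquad \Lambda:=\E[(\bar c_t-\E\bar c_t)\zeta_t\zeta_t^\top].
\]

\begin{lemma}\label{lem:pe}
Uniformly in $H$, $\|\Sigma\|+\|\Sigma^{-1}\|=\bigo(1)$.
\end{lemma}
\begin{proof}
The matrix $\Sigma$ is a block Toeplitz section of the spectral density $\mathcal S(\omega)$ of $(o_t)$, so it suffices to bound $\mathcal S(\omega)$ from both sides. The process $(o_t)$ is obtained from the white noise $(\eta_t,w_t,v_{t+1})$ by a filter with coefficients $\bigo(\rho^k)$. This gives the upper bound.

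Conversely, $[i_t;\eta_{t-1}]$ is white with covariance $\diag(\Sigma_i,\sigma_u^2I)\succeq\alpha^{-2}I$. By~\eqref{eq:kf} and~\eqref{eq:explore}, it is obtained from $(o_t)$ by a $d\times d$ filter $\mathcal F$ with coefficients $\bigo(\rho^k)$. Thus $\mathcal F(\omega)\mathcal S(\omega)\mathcal F(\omega)^*\succeq\alpha^{-2}I$. The square matrix $\mathcal F(\omega)$ is therefore invertible, and $\mathcal S(\omega)\succeq\alpha^{-2}\|\mathcal F(\omega)\|^{-2}I$.
\end{proof}

\subsection{Proposition on the moments of cumulative costs}

The estimators in Algorithm~\ref{alg} are based on the following identity.

\begin{proposition}\label{prp:moment}
We have
\[
\Lambda=2\,\Xi\begin{bmatrix}F^\top P_0F&M^\top\\M&W-I_H\otimes R\end{bmatrix}\Xi+\bigo(\rho^H).
\]
\end{proposition}
\begin{proof}
Let $f:=[\hat\chi_t;U_t]$. Each $[\chi_{t+k};\eta_{t+k}]$ equals its value on the rollout from $(\hat\chi_t,U_t)$ plus a centered term. That term is linear in $e_t$, in the future noises, and in $(\eta_s)_{s\ge t+H}$, so it is independent of $(o_s)_{s\le t}$ and $U_t$. Hence
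\[
\E[\bar c_t\mid(o_s)_{s\le t},U_t]=f^\top Nf+\text{constant},
\]
where $f^\top Nf$ is the cost of the first $2H$ steps of the rollout minus $\|U_t\|_{I\otimes R}^2$. At step $2H$ the state of the rollout has norm $\bigo(\rho^H)\|f\|$. Therefore
\[
N=\begin{bmatrix}P_0&G^\top\\G&W-I_H\otimes R\end{bmatrix}+\bigo(\rho^{2H}).
\]
The Gaussian fourth-moment formula gives $\Lambda=2\Cov(\zeta_t,f)N\Cov(f,\zeta_t)$. Since $\Cov(\hat\chi_t)\preceq\Cov(\chi_t)=\bigo(1)$, equation~\eqref{eq:F} and Lemma~\ref{lem:pe} give $\Cov(f,\zeta_t)=\diag(F,I)\Xi+\bigo(\rho^H)$. Substituting proves the claim.
\end{proof}

\subsection{Cost correlation bound}

We now compare $\Xi$ and $\Lambda$ with $\hat\Xi:=\Eh[\zeta_t\zeta_t^\top]$ and $\hat\Lambda:=\Eh[(\bar c_t-\hat b)\zeta_t\zeta_t^\top]$. The first lemma combines standard blocking, truncation and covering arguments.

\begin{lemma}\label{lem:bern}
Let $(g_t)$ be independent, and let $Z_t\in\R^{d_1\times d_2}$ be a centered function of $g_{t-2H},\dots,g_{t+2H-1}$, where $4H\le T$. Suppose that for all unit vectors $\su,\sv$, all intervals $\mathcal I$ of at most $4H$ indices, and all $k\ge2$,
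\[
\Var\Big(\sum\nolimits_{t\in\mathcal I}\su^\top Z_t\sv\Big)\le4Hv,\qquad \|\su^\top Z_t\sv\|_{L^k}\le\tau k .
\]
Then, for $q\ge2$ and $m:=d_1+d_2+q$,
\[
\|\Eh[Z_t]\|_{L^q}=\bigo\big(\sqrt{vm/T}+H\tau\log(e+4H\tau^2/v)\,m/T\big).
\]
\end{lemma}
\begin{proof}
Fix $\su,\sv$ and cut the indices into consecutive blocks of length $4H$, the last possibly shorter. A block sum $X$ has variance at most $\sigma^2:=4Hv$ and satisfies $\|X\|_{L^k}\le\beta k$ with $\beta:=4H\tau$. Let $b:=2e\beta\log(e+\beta^2/\sigma^2)$. Markov's inequality with exponent $b/(e\beta)$ gives $\Pb(|X|>b)\le\sigma^4/\beta^4$. By Cauchy--Schwarz, for integers $k\ge2$,
\[
\E|X|^k\le\sigma^2b^{k-2}+(2k\beta)^k\sigma^2/\beta^2\le31\,k!\,\sigma^2b^{k-2}.
\]
This is Bernstein's moment condition. The even blocks are independent, and so are the odd blocks. Bernstein's inequality~\citep[Theorem~2.10]{blm} therefore gives
\[
\Big\|\sum\nolimits_t\su^\top Z_t\sv\Big\|_{L^m}=\bigo\big(\sqrt{Tvm}+bm\big).
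\]
The operator norm is at most twice the maximum over $1/4$-nets of the two spheres, which have at most $9^{d_1+d_2}$ pairs. In $L^m$ this maximum costs a factor of at most $9$. Since $q\le m$, the claim follows.
\end{proof}

The key estimate is~\eqref{eq:sharp} below. In the directions that affect one lag of the policy, the error is smaller than the overall bound by a factor of $H$.

\begin{lemma}\label{lem:conc}
Let $\Gamma'$ have $d_u$ rows, and let $V_j,V_j'$, for $0\le j<H$, have $d$ columns each. Suppose these matrices are deterministic with norms $\bigo(1)$. Under~\eqref{eq:cond} with $a$ large enough, with probability at least $1-p$,
\begin{gather}
\|\hat\Lambda-\Lambda\|+\|\hat\Xi-\Xi\|=\bigo(H\eps),\label{eq:crude}\\
\sum\nolimits_{j<H}\big(\|[0,\Gamma](\hat\Lambda-\Lambda)V_j\|^2+\|\Gamma'(\hat\Xi-\Xi)V_j'\|^2\big)=\bigo(H\eps^2).\label{eq:sharp}
\end{gather}
The hidden constants do not depend on $a$.
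\end{lemma}
\begin{proof}
We use hypercontractivity: a polynomial $X$ of degree $m$ in Gaussian variables satisfies $\|X\|_{L^k}\le k^{m/2}\|X\|_{L^2}$ for $k\ge2$~\citep[Chapter~5]{janson}. Note that~\eqref{eq:cond} gives $H^2\eps\le a^{-1/2}$, and that $\eps^2\ge1/T$.

\emph{Step 1: finite memory.}
Generate $(\eta_t,w_t,v_{t+1})$ from i.i.d.\ standard Gaussian vectors $g_t$, $t\in\mathbb Z$. For $t\ge H$, both the actual and the stationary loop satisfy $\chi_t=\tilde\chi_t+A_\chi^H\chi_{t-H}$, with the same linear function $\tilde\chi_t$ of $g_{t-H},\dots,g_{t-1}$. In both loops $\Cov(\chi_{t-H})=\bigo(1)$.

Replace $\chi$ by $\tilde\chi$ in the definitions of $\zeta_t$ and $\bar c_t$. In $L^6$, each coordinate of $\zeta_t$ has norm $\bigo(1)$ and changes by $\bigo(\rho^H)$. Likewise, $\bar c_t$ has norm $\bigo(H(d_c+d))=\bigo(T)$ and changes by $\bigo(T\rho^H)$. By H\"older's inequality, each entry of $\hat\Lambda,\hat\Xi,\Lambda,\Xi$ changes by $\bigo(T\rho^H)$ in $L^2$. These entries are Gaussian polynomials of degree at most four. So each matrix changes by $\bigo(q^2HdT\rho^H)=\bigo(T^4\rho^H)$ in $L^q$, which is $\bigo(1/T)$ for large $a$.

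We may thus work with the replaced variables, for which we keep the same notation. They are stationary and depend only on $g_{t-2H},\dots,g_{t+2H-1}$. With $X_t:=\bar c_t-\E\bar c_t$ and $Y_t:=\zeta_t\zeta_t^\top-\Xi$,
\begin{equation}\label{eq:decomp}
\hat\Xi-\Xi=\Eh[Y_t],\qquad \hat\Lambda-\Lambda=\Eh\big[X_tY_t-\E[X_tY_t]\big]-\Eh[X_t]\,\Eh[Y_t].
\end{equation}

\emph{Step 2: variances.}
Stack the relevant $g_t$ into one vector $g$. By Young's inequality, $\zeta_t$ and the stack of $[\tilde\chi_s;\eta_s]$ over $t\le s<t+2H$ are linear in $g$ with coefficient matrices of norm $\bigo(1)$. Each summand of $\bar c_t$ is the form
\[
\|x\|_Q^2+\|K_0\xi\|_R^2+2\eta^\top RK_0\xi,
\]
whose matrix has norm $\bigo(1)$ and squared Frobenius norm $\bigo(d_c)$. Hence
\begin{equation}\label{eq:X}
X_t=g^\top N_tg-\tr N_t,\qquad \|N_t\|=\bigo(1),\qquad \E X_t^2=2\|N_t\|_F^2=\bigo(Hd_c).
\end{equation}
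Also $\|\su^\top Y_t\sv\|_{L^k}=\bigo(k)$ for unit $\su,\sv$. By Cauchy--Schwarz, the variance condition of Lemma~\ref{lem:bern} holds with $v=\bigo(H)$ for $Y_t$, and with $v=\bigo(H^2d_c)$ for $X_t$ and $X_tY_t$.

We claim that for $X_t[0,\Gamma]Y_tV_j$ it holds with $v=\bigo(Hd_c)$. Let
\[
\phi_t:=\su^\top\Gamma U_t,\qquad \psi_t:=\zeta_t^\top V_j\sv,\qquad \Upsilon_t:=\phi_t\psi_t-\E[\phi_t\psi_t].
\]
Then $\Upsilon_t=g^\top N_t'g-\tr N_t'$, where $N_t'$ is symmetric with nuclear norm $\bigo(1)$. Expanding in cumulants,
\[
\Cov(X_t\Upsilon_t,X_s\Upsilon_s)=\E[X_tX_s]\E[\Upsilon_t\Upsilon_s]+\E[X_t\Upsilon_s]\E[X_s\Upsilon_t]+\operatorname{cum}(X_t,\Upsilon_t,X_s,\Upsilon_s).
\]
Here $\E[X_t\Upsilon_s]=2\tr(N_tN_s')$. By Wick's formula, the cumulant is a fixed linear combination of traces of products of $N_t,N_t',N_s,N_s'$. Every such trace contains a factor of nuclear norm $\bigo(1)$, and the other factors have operator norm $\bigo(1)$. So the last two terms are $\bigo(1)$.

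For the first term, $|\E[X_tX_s]|=\bigo(Hd_c)$ and
\[
\E[\Upsilon_t\Upsilon_s]=\E[\phi_t\phi_s]\E[\psi_t\psi_s]+\E[\phi_t\psi_s]\E[\phi_s\psi_t].
\]
Since $\eta$ is white, Proposition~\ref{prp:latent} gives $\sum_s|\E[\phi_t\phi_s]|\le\sigma_u^2(\sum_k\|\Gamma_k\|)^2=\bigo(1)$. In particular, the covariance operator of the sequence $(\phi_s)$ has norm $\bigo(1)$. It follows that $\sum_s\E[\phi_s\psi_t]^2=\bigo(\E\psi_t^2)=\bigo(1)$. By Cauchy--Schwarz and stationarity, $\sum_s|\E[\Upsilon_t\Upsilon_s]|=\bigo(1)$. Thus, for an interval $\mathcal I$ of at most $4H$ indices,
\[
\sum\nolimits_{s\in\mathcal I}|\Cov(X_t\Upsilon_t,X_s\Upsilon_s)|=\bigo(Hd_c)+\bigo(H).
\]
Summing over $t\in\mathcal I$ proves the claim.

\emph{Step 3: truncation of the cost.}
By~\eqref{eq:X} and hypercontractivity, there is $\tau=\Theta((H+q)\sqrt{Hd_c})$ with $\Pb(|X_t|>\tau)\le e^{-8(H+q)}$. Let $X_t':=X_t\mathbf 1\{|X_t|\le\tau\}$. With probability at least $1-p/2$, we have $X_t'=X_t$ at all $T$ indices. Moreover,
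\[
\|X_t-X_t'\|_{L^4}\le\|X_t\|_{L^8}\,e^{-(H+q)}=\bigo(\sqrt{Hd_c}/T).
\]
So replacing $X_tY_t$ by $X_t'Y_t$ changes its mean by $\bigo(\eps)$ in operator norm, and preserves the variance bounds of Step~2 up to constants. The matrices $Z_t:=X_t'Y_t-\E[X_t'Y_t]$ satisfy the moment condition of Lemma~\ref{lem:bern} with parameter $\bigo(\tau)$. So do $X_t$ and $Y_t$.

\emph{Step 4: conclusion.}
Apply Lemma~\ref{lem:bern} to $[0,\Gamma]Z_tV_j$ and $\Gamma'Y_tV_j'$, with $v=\Theta(Hd_c)$ and $m=\bigo(d+q)$. By~\eqref{eq:cond}, their averages have $L^q$ norm
\[
\bigo\Big(\eps+\eps\,H(H+q)\log(H+q)\sqrt{(d+q)/T}\Big)=\bigo(\eps).
\]
By Minkowski's inequality in $L^{q/2}$, the square root of the sum over $j$ of their squared norms is $\bigo(\sqrt H\eps)$ in $L^q$.

Next apply Lemma~\ref{lem:bern} to $Z_t$, $Y_t$ and $X_t$, with $v=\Theta(H^2d_c)$ and $m=\bigo(H(d+q))$. Both terms of the bound grow by a factor $\bigo(H)$, so these averages are $\bigo(H\eps)$ in $L^q$.

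A random variable exceeds $e^2$ times its $L^q$ norm with probability at most $e^{-2q}\le p/50$. Hence all these bounds, and those of Step~1, hold together with probability at least $1-p/2$. On that event the product in~\eqref{eq:decomp} is $\bigo(H^2\eps^2)=\bigo(\eps)$. Intersecting with the event of Step~3 proves~\eqref{eq:crude} and~\eqref{eq:sharp}.
\end{proof}

\subsection{The optimal policy under small perturbations}

The next lemma converts errors in the lags of a policy into excess cost. It uses the fact that the optimal closed loop is driven by only $d_y$ innovations per step.

\begin{lemma}\label{lem:loop}
Let $\pi$ be the policy $u_t=\sum_{j<H}\Theta_jo_{t-j}$. Put $\Theta_j:=0$ for $j\ge H$, and $\Delta_j:=\Theta_j-K\bar A^j\bar B$. If $\sum_{j\ge0}\|\Delta_j\|$ is below a dimension-free constant, then $\pi$ is stabilizing and
\[
J(\pi)-J(\pi^*)=\bigo\Big(\sup\Big\{\sum\nolimits_{j\ge0}\|\Delta_jV\|_F^2:\ V\in\R^{d\times d_y},\ \|V\|\le1\Big\}\Big).
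\]
\end{lemma}
\begin{proof}
Along the closed loop, define $z_t:=\sum_{j\ge0}\bar A^j\bar Bo_{t-j}$, with $o$ set to zero before the initial history. Then $\delta_t:=u_t-Kz_t=(\Delta*o)_t$, where $*$ denotes convolution. By~\eqref{eq:kf},
\[
z_{t+1}=(A+BK)z_t+B\delta_t+Li_{t+1},\qquad
o_{t+1}=\begin{bmatrix}C(A+BK)z_t+CB\delta_t+i_{t+1}\\Kz_t+\delta_t\end{bmatrix}.
\]
Up to a geometrically decaying term from the initial condition, $o=\mathcal G*\delta+\mathcal H*i$, for causal filters with coefficients $\bigo(\rho^k)$. Choose the constant in the statement so that $\sum_j\|\Delta_j\|\sum_k\|\mathcal G_k\|\le1/2$.

First remove the noises and take an arbitrary initial state $(x_0,h_0)$. Then $e_t=\bar A^te_0$ and $i_{t+1}=CAe_t$ are summable. Hence $\sum_{t\le N}\|\delta_t\|\le\frac12\sum_{t\le N}\|\delta_t\|+b$, with $b$ independent of $N$. So $\delta$ is summable, and $z_t$, $x_t$, $o_t$ tend to zero. The closed loop is a finite-dimensional linear system, so it is stable.

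Now restore the noises and pass to steady state, where $\delta=\Delta*\mathcal G*\delta+\Delta*\mathcal H*i$. By Minkowski's inequality and the whiteness of $i$,
\[
\tfrac12\|\delta_t\|_{L^2}\le\sum\nolimits_k\Big\|\sum\nolimits_j\Delta_j\mathcal H_ki_{t-j-k}\Big\|_{L^2}
=\sum\nolimits_k\Big(\sum\nolimits_j\|\Delta_j\mathcal H_k\Sigma_i^{1/2}\|_F^2\Big)^{1/2}.
\]
Each $\mathcal H_k\Sigma_i^{1/2}$ is a $d\times d_y$ matrix of norm $\bigo(\rho^k)$. So $\E\|\delta_t\|^2$ is at most a constant times the supremum in the statement.

By the Neumann series, $\delta_t$ is a function of $(i_s)_{s\le t}$, so it is independent of $e_t$. Taking stationary expectations in~\eqref{eq:square} gives
\[
J(\pi)=\tr(P\Sigma_w)+\E\|\delta_t-Ke_t\|_\Psi^2=J(\pi^*)+\E\|\delta_t\|_\Psi^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

Define
\[
V:=\begin{bmatrix}(2\sigma_u^2)^{-1}\Sigma^{-1}\\-(2\sigma_u^4)^{-1}W^{-1}M\end{bmatrix},\qquad
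V':=\begin{bmatrix}\Sigma^{-1}\\0\end{bmatrix},\qquad \Gamma':=[\Gamma M,0].
\]
These have norms $\bigo(1)$ by Proposition~\ref{prp:latent} and Lemma~\ref{lem:pe}. Let $V_j,V_j'$ be the blocks of $d$ consecutive columns of $V,V'$, and work on the event of Lemma~\ref{lem:conc}. Take $a$ large, so that $H^2\eps$ is small and $H\rho^H\le1/T\le\eps^2$. Subscripts $h$ and $U$ will denote the blocks corresponding to the two parts of $\zeta_t$.

\medskip\noindent\textbf{Learning of the representation function and the latent model.}
By~\eqref{eq:crude}, $\hat\Sigma^{-1}=\Sigma^{-1}+\bigo(H\eps)$. Proposition~\ref{prp:moment} then gives
\begin{align*}
\hat M-M&=\big((2\sigma_u^2)^{-1}(\hat\Lambda-\Lambda)_{Uh}-M(\hat\Sigma-\Sigma)\big)\hat\Sigma^{-1}+\bigo(\rho^H),\\
\hat W-W&=(2\sigma_u^4)^{-1}(\hat\Lambda-\Lambda)_{UU}+\bigo(\rho^H).
\end{align*}
Both are $\bigo(H\eps)$, which proves (ii) and shows that $\hat W\succ0$.

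\medskip\noindent\textbf{Planning in the learned model.}
We have $\hat\Gamma=\Gamma-\Gamma(\hat W-W)W^{-1}+\bigo(H^2\eps^2)$. Together with the last display, this gives
\[
\hat\Gamma\hat M-\Gamma M=[0,\Gamma](\hat\Lambda-\Lambda)V-\Gamma'(\hat\Xi-\Xi)V'+\bigo(H^2\eps^2).
\]
Let $\Theta^*:=K[\bar B,\bar A\bar B,\dots,\bar A^{H-1}\bar B]$. By Proposition~\ref{prp:latent}, $\Gamma M=[K,-K_0]F+\bigo(H\rho^H)$, and so
\[
\tilde\Theta-\Theta^*=\hat\Gamma\hat M-\Gamma M+\bigo(H\rho^H).
\]
Both remainders are $\bigo(\eps)$. By~\eqref{eq:sharp}, the lags satisfy
\begin{equation}\label{eq:lags}
\|\tilde\Theta-\Theta^*\|^2\le\sum\nolimits_{j<H}\|\tilde\Theta_j-\Theta_j^*\|^2=\bigo(H\eps^2).
\end{equation}

\medskip\noindent\textbf{Suboptimality of the policy.}
Since $\Theta^*$ has rank at most $d_x$, both branches of Line~6 give $\|\hat\Theta-\Theta^*\|\le2\|\tilde\Theta-\Theta^*\|$. In the notation of Lemma~\ref{lem:loop}, applied to $\hat\Theta$, we get $\sum_j\|\Delta_j\|=\bigo(H^{3/2}\eps+\rho^H)$. This is small, so the lemma applies.

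Let $E\in\R^{d\times d_y}$ have norm at most one. If $d_x\ge\min\{d_y,d_u\}$, then $\hat\Theta=\tilde\Theta$ and each $\Delta_jE$ has rank at most $d_{\min}$. Hence~\eqref{eq:lags} gives $\sum_{j<H}\|\Delta_jE\|_F^2=\bigo(d_{\min}H\eps^2)$. Otherwise $\hat\Theta-\Theta^*$ has rank at most $2d_x=2d_{\min}$, and
\[
\sum\nolimits_{j<H}\|\Delta_jE\|_F^2\le\|\hat\Theta-\Theta^*\|_F^2\le8d_{\min}\|\tilde\Theta-\Theta^*\|^2=\bigo(d_{\min}H\eps^2).
\]
In either case the lags $j\ge H$ add $\bigo(d_{\min}\rho^{2H})$. Therefore $J(\hat\pi)-J(\pi^*)=\bigo(d_{\min}H\eps^2)$, which is (i).

\medskip\noindent\textbf{Recovery of the Kalman representation.}
Under the hypotheses of (iii), $P_0=\sum_k(A^k)^\top QA^k\succeq\alpha^{-1}I$, and~\eqref{eq:kf} gives $\Cov(z_t)\succeq\sigma_u^2\alpha^{-1}I$. By~\eqref{eq:F}, $F\Sigma F^\top=\Cov(z_t)+\bigo(\rho^H)$. Since $\|\Sigma\|=\bigo(1)$, the matrix $F_*:=P_0^{1/2}F$ has $\sigma_{d_x}(F_*)=\Omega(1)$.

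Proposition~\ref{prp:moment} and~\eqref{eq:crude} give $\hat N=F_*^\top F_*+\bigo(H\eps)$. By Weyl's inequality, every discarded eigenvalue of $\hat N$ is $\bigo(H\eps)$. Thus $\hat F^\top\hat F-F_*^\top F_*$ has norm $\bigo(H\eps)$ and rank at most $2d_x$. Lemma~5.4 of \citet{tu} states that
\[
\min_{O^\top O=I}\|\hat F-OF_*\|_F^2\le\frac{\|\hat F^\top\hat F-F_*^\top F_*\|_F^2}{2(\sqrt2-1)\,\sigma_{d_x}^2(F_*)},
\]
which proves (iii).\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

In our hard instances, the law of the observations and actions does not depend on the unknown parameter. The parameter is visible only through the costs, which hidden state coordinates blur with chi-squared noise. We first adapt Assouad's method~\citep[Chapter~2]{tsybakov} to this situation. Let $\Ham$ denote the Hamming distance.

\begin{lemma}\label{lem:assouad}
Let $\theta\in\{\pm1\}^n$ index a family of instances. Suppose the observations and actions are part of a random element $\mathsf Z$ whose law does not depend on $\theta$. Suppose also that $c_t=\varphi_{\theta,t}(\mathsf Z)+\gamma\varsigma_t$, where the $\varsigma_t$ are i.i.d.\ chi-squared with $k\ge5$ degrees of freedom and are independent of $\mathsf Z$. Assume that
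\begin{equation}\label{eq:info}
\sum\nolimits_{t<T}\E(\varphi_{\theta,t}-\varphi_{\theta',t})^2\le2\gamma^2(k-4)\qquad\text{whenever }\Ham(\theta,\theta')=1 .
\end{equation}
Let $\cD_\theta(\pi)\in[0,\infty]$ satisfy $\cD_\theta(\pi)^{1/2}+\cD_{\theta'}(\pi)^{1/2}\ge2\beta\Ham(\theta,\theta')^{1/2}$ for all $\pi,\theta,\theta'$. Then for every algorithm there is a $\theta$ with $\Pb_\theta(\cD_\theta(\hat\pi)\ge\beta^2n/8)\ge1/7$.
\end{lemma}
\begin{proof}
The chi-squared density $f$ has location Fisher information
\[
\E\Big(\frac{k-2}{2\varsigma}-\frac12\Big)^2=\frac1{2(k-4)}.
\]
Since $\sqrt f$ is absolutely continuous on $\R$, we get $\int(\sqrt{f(x-s)}-\sqrt{f(x)})^2dx\le s^2/(8(k-4))$. Squared Hellinger distance is subadditive over products. Conditioning on $\mathsf Z$ and using~\eqref{eq:info}, the laws of the data under neighboring parameters have squared Hellinger distance at most $1/4$. Their total variation distance is thus at most $1/2$.

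Draw $\theta$ uniformly. Any estimator $\hat\theta$ then misses each coordinate with probability at least $1/4$, so $\E\Ham(\hat\theta,\theta)\ge n/4$. As $\Ham\le n$, this implies $\Pb(\Ham(\hat\theta,\theta)\ge n/8)\ge1/7$. Let $\hat\theta$ minimize $\cD_{\theta'}(\hat\pi)$ over $\theta'$. Then $\cD_\theta(\hat\pi)\ge\beta^2\Ham(\hat\theta,\theta)$, and the claim follows.
\end{proof}

In both parts $R=I$ and $A$ is stable. A policy therefore has finite cost exactly when $\sum_{t<N}\E\|u_t\|^2=\bigo(N)$, and this property will not depend on $\theta$. For all other policies we set $\cD_\theta(\pi):=\infty$.

\medskip\noindent\textbf{The instances for part (i).}
Let
\begin{gather*}
\ell:=\min\{\lfloor d_x/6\rfloor,\lceil(\log T)/20\rceil\},\qquad r:=\min\{d_y,d_u,\lfloor d_x/(6\ell)\rfloor\},\qquad k:=4+\lceil d_c/4\rceil,\\
\lambda:=\frac{16^{-\ell}}{4r},\qquad \gamma:=\frac1{12},\qquad \kappa^2:=\frac{10^{-5}d_c}{T\lambda^2\ell}.
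\end{gather*}
We have $d_cdr^3\le T^{1/2}$ and $\ell\,256^\ell\le512^\ell\le512\,T^{1/3}$. Therefore
\begin{equation}\label{eq:small}
\kappa^2\ell^2rd=16\cdot10^{-5}\,d_cdr^3\,\ell\,256^\ell/T\le1/4 .
\end{equation}
The parameter $\theta=(\theta_0,\dots,\theta_{\ell-1})$ consists of sign matrices of size $r\times\max\{d_y,d_u\}$, so $n=\ell r\max\{d_y,d_u\}$.

Let $s_t$ and $\nu_t\in\R^k$ be independent i.i.d.\ standard Gaussian sequences. All signals are zero at negative times. The observation and the cost are
\[
y_t=C_ss_t+v_t,\qquad \Sigma_v:=I-C_sC_s^\top,\qquad
c_t=\|u_t\|^2+\lambda\sum\nolimits_{m=1}^{\ell}\|f_{t-m}\|^2+\gamma\|\nu_t\|^2 .
\]
With $\Pi:=[I_r,0]$, the matrix $C_s$ and the signal $f_t\in\R^r$ are defined as follows.
\begin{itemize}
\item If $d_y\ge d_u$, let $s_t=[s_t^0;\dots;s_t^{\ell-1}]\in\R^{r\ell}$ and
\[
C_s^\top:=\kappa\sqrt\ell\,[\theta_0;\dots;\theta_{\ell-1}],\qquad f_t:=\Pi u_t+\ell^{-1/2}\sum\nolimits_{j<\ell}s^j_{t-j}.
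\]
\item If $d_y<d_u$, let $s_t\in\R^r$ and
\[
C_s^\top:=\Pi/2,\qquad f_t:=\kappa\sum\nolimits_{j<\ell}\theta_ju_{t-\ell+1+j}+2s_{t-\ell+1}.
\]
\end{itemize}
In both cases $f_t=\sum_{j<\ell}(\mathsf B_ju_{t-j}+\mathsf D_js_{t-j})$. By~\eqref{eq:small}, $\sum_j\|\mathsf B_j\|\le1$, $\|\mathsf D_j\|\le2$ and $\|C_s\|\le1/2$. Set $\mathsf B_j$ and $\mathsf D_j$ to zero for $j<0$.

To realize this as an LQG problem, use cells $b_t^m\in\R^r$ for $2-\ell\le m\le\ell$, initially zero, with
\[
b^m_{t+1}=\tfrac12b^{m-1}_t+2^{-(m+\ell)}(\mathsf B_{1-m}u_t+\mathsf D_{1-m}s_t),\qquad b_t^{1-\ell}:=0 .
\]
Unrolling gives $f_{t-m}=2^{m+\ell}b_t^m$ for $1\le m\le\ell$. The state is $[s_t;b_t;\nu_t]$, in which $s_t$ and $\nu_t$ are pure process noise. Its dimension is at most $3r\ell+k\le d_x$, and we pad it with zeros.

The matrix $A$ consists of half a shift on $b$ and a block of norm at most one from $s$ to $b$. Hence $\|A^j\|\le3\cdot2^{-j}$. Further, $\|B\|,\|C\|,\|Q\|\le1$, $\Sigma_v\succeq\frac34I$, and
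\[
\tr Q=\lambda r\sum\nolimits_{m=1}^\ell4^{m+\ell}+\gamma k\le\tfrac13+\tfrac{d_c}2\le d_c .
\]
So these instances satisfy Assumption~\ref{asp}(a) with the stated constants.

\medskip\noindent\textbf{Information in the data.}
Under any policy and any $\theta$, the $y_t$ are i.i.d.\ standard Gaussian, and
\begin{equation}\label{eq:s}
s_t=C_s^\top y_t+(I-C_s^\top C_s)^{1/2}g_t,
\end{equation}
where the $g_t$ are i.i.d.\ standard Gaussian and independent of $(y,u)$. Take $\mathsf Z:=(y,u,g)$ and $\varsigma_t:=\|\nu_t\|^2$.

Let $\theta'$ differ from $\theta$ in one sign, and use primes for the corresponding quantities. If $d_y<d_u$, then $\E\|f_t-f_t'\|^2\le4\kappa^2$. If $d_y\ge d_u$, the first term of~\eqref{eq:s} contributes at most $4\kappa^2$ to this expectation. The matrix square root is $1$-Lipschitz in Frobenius norm on matrices at least $\frac34I$. So the second term contributes at most
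\[
\ell^{-1}\|C_s^\top C_s-C_s'^\top C_s'\|_F^2\le\ell^{-1}\|C_s-C_s'\|_F^2=4\kappa^2 .
\]

Let $\mathbf f:=[f_{t-1};\dots;f_{t-\ell}]$. In both cases we have $\E\|\mathbf f-\mathbf f'\|^2\le8\ell\kappa^2$. The definition of $f_t$ also gives $\Cov(\mathbf f),\Cov(\mathbf f')\preceq5I$ and $\E\|\mathbf f\|^2=\E\|\mathbf f'\|^2$. Hence $\varphi_{\theta,t}-\varphi_{\theta',t}=\lambda\langle\mathbf f-\mathbf f',\mathbf f+\mathbf f'\rangle$ is centered. Centered jointly Gaussian vectors satisfy $\Var\langle\mathbf a,\mathbf b\rangle\le2\|\Cov(\mathbf b)\|\,\E\|\mathbf a\|^2$. Therefore
\[
\sum\nolimits_{t<T}\E(\varphi_{\theta,t}-\varphi_{\theta',t})^2\le320\,T\lambda^2\ell\kappa^2\le d_c/288\le2\gamma^2(k-4),
\]
which is~\eqref{eq:info}.

\medskip\noindent\textbf{From estimation to control.}
Let $\Phi_j:=\Pi^\top\theta_j$ if $d_y\ge d_u$, and $\Phi_j:=\theta_j^\top\Pi$ otherwise. Put $\beta:=\lambda\ell\kappa$ and
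\[
\mu_t^\theta:=\beta\sum\nolimits_{j<\ell}\Phi_jy_{t-j},\qquad
\cD_\theta(\pi):=\limsup_N\frac1N\sum\nolimits_{t<N}\E\|u_t+\mu_t^\theta\|^2 .
\]
For $t\ge\ell$, we have $\E\|\mu_t^\theta\|^2=\beta^2n$ and $\E\|\mu_t^\theta-\mu_t^{\theta'}\|^2=4\beta^2\Ham(\theta,\theta')$. The law of $(y,u)$ under $\pi$ does not depend on $\theta$. So the triangle inequality gives the condition on $\cD_\theta$ in Lemma~\ref{lem:assouad}.

Let $J_0$ be the cost of the zero policy, and let $\pi$ have finite cost. Expand $\E\|f_t\|^2$ using~\eqref{eq:s}, and drop the nonnegative term $\E\|\sum_j\mathsf B_ju_{t-j}\|^2$. After a shift of time indices, the cross terms contribute $2\sum_{t<N}\E\langle u_t,\mu_t^\theta\rangle$ to $\sum_{t<N}\E c_t$. The shift creates a number of boundary terms that does not grow with $N$. Each is $o(N)$, because $\max_{t<N}\E\|u_t\|^2$ grows at most linearly in $N$. Completing the square gives
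\[
J(\pi)\ge J_0-\beta^2n+\cD_\theta(\pi).
\]
For the policy $u_t=-\mu_t^\theta$, the dropped terms add at most $\lambda\ell\beta^2n\le\beta^2n/64$ to the average cost. Hence $J(\pi^*)\le J_0-\frac{63}{64}\beta^2n$.

By Lemma~\ref{lem:assouad}, for some $\theta$ and with probability at least $1/7$,
\[
J(\hat\pi)-J(\pi^*)\ge\Big(\frac18-\frac1{64}\Big)\beta^2n\ge10^{-6}\,\frac{d_c\,\ell^2r\max\{d_y,d_u\}}{T}.
\]
Since $\ell=\Theta(\ell_*)$ and $\ell r=\Theta(\min\{d_x,\ell_*d_y,\ell_*d_u\})$, this proves (i).

\medskip\noindent\textbf{Controllable and observable instances.}
For (ii), let $r:=\lfloor d_x/4\rfloor$ and $k:=d_x-2r-1$. Split $x=[x^\circ;\nu]$ with $x^\circ\in\R^{2r}$ and $\nu\in\R^{k+1}$. Take $A=\diag(\frac12I_{2r},0)$, $B=[I,0]$ and $C=[I;0]$, and let $\Sigma_0,\Sigma_w,\Sigma_v,R$ be identity matrices. For $\theta\in\{\pm1\}^{r\times r}$, define
\[
X_\theta:=\tfrac12I+\kappa\begin{bmatrix}0&\theta\\\theta^\top&0\end{bmatrix},\qquad
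Q_\theta:=\diag\big((I-X_\theta)^{-1}-I-\tfrac14X_\theta,\ I\big).
\]
Now $\kappa^2:=a_0d_x/T$ for a small absolute constant $a_0$. Since $T\ge d_x^3$, we have $\kappa r\le1/4$, and so $\frac14I\preceq Q_\theta\preceq3I$. All four rank conditions of Part~II hold with absolute constants. The matrices $A$ and $\bar A$ are diagonal, with spectral radii that are absolute constants in $(0,1)$, so its remaining conditions hold too. Substitution in the Riccati equation gives
\[
P_\theta=\diag\big((I-X_\theta)^{-1}-I,\ I\big),\qquad K_\theta=\big[\diag(-X_\theta/2,\,0);\,0\big].
\]

Given all of $(y,u,x^\circ)$, the $\nu_t$ are independent Gaussian vectors with covariance $I/2$. Let $\mathsf Z$ consist of $(y,u,x^\circ)$ and the component of each $\nu_t$ along its conditional mean. The other $k$ components give the noise in Lemma~\ref{lem:assouad}, with $\gamma=1/2$. For neighboring parameters, the resolvent identity shows that $Q_\theta-Q_{\theta'}$ has nuclear norm $\bigo(\kappa)$. Thus $\E(\varphi_{\theta,t}-\varphi_{\theta',t})^2=\bigo(\kappa^2)$. As $k-4\ge d_x/4$, condition~\eqref{eq:info} holds for small $a_0$.

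Let $\pi$ have finite cost, and let $z_t$ now be the exact conditional mean of $x_t$ given the history. The law of $(x,z,u)$ does not depend on $\theta$. Since $\sum_{t\le N}\E\|x_t\|^2$ grows at most linearly, $\E\|x_N\|^2$ is bounded along some subsequence of $N$. Define $\cD_\theta(\pi)$ as the upper limit of $N^{-1}\sum_{t<N}\E\|u_t-K_\theta z_t\|^2$ along this subsequence.

The error $x_t-z_t$ is independent of the history, and its covariance converges to the steady-state value. Summing~\eqref{eq:square} and using $\Psi\succeq I$ therefore gives $J(\pi)-J(\pi^*)\ge\cD_\theta(\pi)$.

The innovation part of $z_t$ is independent of the past. Its covariance is $S_t(S_t+I)^{-1}S_t\succeq I/2$, where $S_t\succeq I$ is the prediction error covariance. Hence
\[
\E\|(K_\theta-K_{\theta'})z_t\|^2\ge\tfrac12\|K_\theta-K_{\theta'}\|_F^2=\kappa^2\Ham(\theta,\theta').
\]
Lemma~\ref{lem:assouad} applies with $\beta=\kappa/2$ and $n=r^2$. For some $\theta$, the excess cost is at least $\kappa^2r^2/32=\Omega(d_x^3/T)$ with probability at least $1/7$.\qed

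\section{Additional discussion on multi-step cost prediction}

Part~II identifies a coordinate misalignment problem in MuZero-style learning. Quadratic costs determine a latent state only up to an orthogonal transformation, and separate factorizations may choose different ones. Its authors suggest multi-step prediction as a remedy, and note that the resulting powers of the transition matrix are hard to analyze. \alg{} uses multi-step prediction without parameterizing the transition matrix. The pair $(M,W)$ enters the predicted cost linearly, and the actions fix its coordinates. In the spirit of value equivalence~\citep{grimm}, it retains only what planning needs. A state direction that is barely excited or barely penalized has little effect on the estimated moments, and the algorithm never has to resolve it. This is why no rank condition appears.

The lower bound explains the two logarithms. The first comes from memory: in the hard instances, the optimal action depends on $\ell\asymp\log T$ lags, each of which must be estimated. The second comes from credit assignment: an action affects $\ell$ later costs, each carrying fresh noise of variance of order $d_c$. These are the two factors of $H$ in~\eqref{eq:lags}, one from the sum over lags and one inside $\eps^2$.

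\section{Concluding remarks}

Correlating cumulative costs with past observations and future actions is enough to solve infinite-horizon LQG control from one trajectory, with no controllability or observability conditions. Over stable systems the resulting rate is minimax optimal up to $\log^2T$, and up to a constant when the state dimension is large.

Several questions remain open. Our guarantee concerns a new algorithm, and does not settle the true rates of the two algorithms of Part~II. On the smaller class studied there, we have shown near-optimality only when the three dimensions are comparable. The lower bound concerns i.i.d.\ Gaussian exploration, and we have not optimized the dependence on $(\alpha,\rho)$. Finally, the logarithms may be removable when $d_x$ is fixed and $T$ grows.

\end{document}
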